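\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\NSW}{\mathrm{NSW}}
\newcommand{\PNSW}{\widetilde{\mathrm{NSW}}}

\title{Multi-Dimensional Matching by a Single Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aldridge's mechanism matches agents to objects by projecting both onto one singular vector and sorting. Its main theorem says that the resulting assignment maximizes projected Nash Social Welfare (NSW), and two companion theorems bound its true utilitarian welfare and its true NSW. We derive all three from one swap between two agents. The proof needs no capacity-counting argument and no stability lemma for products. It also improves both bounds and removes the hypothesis that the NSW guarantee places on the unknown optimum. As in the original proofs, NSW is compared among deterministic assignments; a four-agent example shows that this restriction is necessary.
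\end{abstract}

\section{Introduction}

In many matching markets it is easier to say how much each feature matters than to rank every object. Aldridge \cite{Aldridge} turns such feature weights into an assignment by giving every agent and every object one score and matching in score order. This paper gives a simpler proof of the welfare guarantees of that rule.

\subsection{The Challenge of Mixed Signs}

After projection, the gain of agent $i$ from slot $k$ is a product $a_ic_k$, and either factor may be negative. NSW multiplies the agents' gains, but it is zero as soon as one gain fails to be positive. A proof must therefore control the sign of each gain as well as the size of their product.

\subsection{Existing Approaches and Their Limitations}

The analysis in \cite{Aldridge} uses a different argument for each guarantee. The main theorem, on exact projected optimality (Theorem~5.8 there), splits agents and objects into sign classes and compares their capacities. A separate statement (Proposition~5.9) transfers the result to the plain sort. The utilitarian bound (Theorem~5.7) invokes the rearrangement inequality. The true-NSW bound (Theorem~5.11) applies a stability lemma for products (Lemma~5.10) at the algorithm's output and again at the true optimum, and so assumes a margin at both. Proposition~5.9 and Lemma~5.10 are stated without proof. We know of no other proof of these theorems.

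\subsection{Our Approach}

Add a constant $t\ge0$ to every projected gain, and let two agents who are matched out of order trade slots. The sum of their two shifted gains grows by some $d\ge0$, and the product grows by exactly $td$. Two real numbers are both positive precisely when their sum and product are, so the trade also preserves positivity. The case $t=0$ is the main theorem. Setting $t$ equal to the projection error gives the other two.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{A short proof of the main theorem} (Lemma~\ref{lem:exchange} and Theorem~\ref{thm:exact}). It treats the plain sort directly.
\item \textbf{Both companion guarantees from the same lemma} (Theorems~\ref{thm:util} and~\ref{thm:nsw}). The constants no longer involve the number of features, and only the margin computable from the output is needed.
\item \textbf{Two examples fixing the scope} (Section~\ref{sec:examples}). They show that two conventions used in the original proofs cannot be dropped.
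\end{enumerate}

\section{Related Literature}

\subsection{Spectral Matching}

The model, the algorithms and the three guarantees are due to Aldridge \cite{Aldridge}, who introduced an unnormalized version of the sort in \cite{AldridgeMay}. The observation that all assignments with positive projected gains have the same product is also from \cite{Aldridge}. The objective is Nash's bargaining product \cite{Nash}. Abebe et al.\ \cite{Abebe} use it for one-sided matching, with a uniformly random matching as the disagreement point.

\subsection{Rearrangement Inequalities}

Our technique is classical. The statement about sums in Lemma~\ref{lem:exchange} is the rearrangement inequality \cite{HLP}. For positive scores, the statement about products is equivalent to the rearrangement inequality for products of sums; see Minc \cite{Minc} and London \cite{London}. Chong \cite{Chong} proves related inequalities for signed functions. Vince \cite{Vince} and Wu \cite{Wu} develop the method of removing one adjacent inversion at a time. What we add is to follow the sum and the product together, which settles the signs, and to use the shift $t$ to absorb the projection error. None of these results is assumed below. Table~\ref{tab:comparison} compares the two analyses.

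\begin{table}[t]
\centering
\small
\begin{tabular}{@{}lll@{}}
\toprule
Result & Argument in \cite{Aldridge} & Argument here\\
\midrule
Projected NSW & Sign classes, capacity count, equivalence & Exchange, $t=0$\\
Utilitarian welfare & Rearrangement inequality & Exchange (sums), $t=\sigma_2$\\
True NSW & Main theorem, stability lemma twice & Exchange (products), $t=\sigma_2$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the proofs. In both papers the last two rows also use a bound on the projection error.}
\label{tab:comparison}
\end{table}

\section{Model and Definitions}

\subsection{The Matching Problem}

There are $I$ agents and $J$ objects. Object $j$ has features $f_j\in\R^X$ and supplies $M_j$ identical \emph{slots}, where $\sum_jM_j=I$. Write $j(k)$ for the object that supplies slot $k$. Agent $i$ has a preference vector $u_i\in\R^X$ and values object $j$ at $U_{ij}=u_i\cdot f_j$. As in the welfare analysis of \cite{Aldridge}, reports are truthful and normalized to $\lVert u_i\rVert_2=1$.

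\begin{definition}[Assignments and allocations]
An \emph{assignment} is a bijection $\pi$ from agents to slots. An \emph{allocation}, possibly random, is a nonnegative $I\times J$ matrix $P=(p_{ij})$ with row sums $1$ and column sums $M_j$. We write $\E[U_i\mid P]=\sum_jp_{ij}U_{ij}$.
\end{definition}

\subsection{Projection and Sorting}

Let $F$ be the matrix with rows $f_j$. Let $v_1$ be a leading unit right singular vector of $F$, and let $\sigma_2$ be its second singular value, taken to be $0$ if there is none. Define the scores
\[
a_i=u_i\cdot v_1,\qquad b_j=f_j\cdot v_1,\qquad c_k=b_{j(k)}-\frac1J\sum_jb_j .
\]
Number the agents and slots so that
\[
a_1\ge\dots\ge a_I,\qquad c_1\ge\dots\ge c_I .
\]
Ties may be broken in any way; the numbering records the order that the algorithm uses. Let $n_+$ be the number of positive $a_i$ and $C_+$ the number of positive $c_k$.

\begin{definition}[The algorithms of \cite{Aldridge}]
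\emph{Algorithm 1}, the sort, returns the identity assignment $\id$. \emph{Algorithm 2} requires all $a_i\ne0$ and returns \textsc{Fail} if $n_+\ne C_+$. Otherwise it pairs the positive entries of the two lists from the top and the negative entries from the bottom.
\end{definition}

An instance is \emph{generic} if no $c_k$ is zero. Genericity is assumed in the proof of \cite[Theorem~5.8]{Aldridge}.

\subsection{Nash Social Welfare}

\begin{definition}[True and projected NSW]
The \emph{gain} of agent $i$ from slot $k$ is $g_{ik}=U_{i,j(k)}-\frac1J\sum_jU_{ij}$, and the \emph{projected gain} is $a_ic_k$. With $x_+=\max(x,0)$, put
\[
\NSW(\pi)=\prod_i(g_{i,\pi(i)})_+,\qquad \PNSW(\pi)=\prod_i(a_ic_{\pi(i)})_+ .
\]
Call $\pi$ \emph{positive} if $a_ic_{\pi(i)}>0$ for every $i$.
\end{definition}

\section{Proposed Methodology}

\subsection{The Exchange}

\begin{lemma}[Exchange]
\label{lem:exchange}
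Let $t\ge0$ and let $\pi$ be an assignment. Put $x_i=t+a_ic_{\pi(i)}$ and $y_i=t+a_ic_i$. Then $\sum_ix_i\le\sum_iy_i$. If all $x_i>0$, then all $y_i>0$ and $\prod_ix_i\le\prod_iy_i$, with equality when $t=0$.
\end{lemma}

\begin{proof}
If $\pi\ne\id$, choose $i$ with $\pi(i)>\pi(i+1)$ and swap the slots of agents $i$ and $i+1$. Call their scores $a\ge a'$ and the two slot scores $c\ge c'$. The swap replaces
\[
t+ac',\quad t+a'c\qquad\text{by}\qquad t+ac,\quad t+a'c' .
\]
The sum of the pair grows by $d=(a-a')(c-c')\ge0$, and its product grows by $td\ge0$. If the old numbers were positive, the new ones have positive sum and product, so they are positive too. Each swap removes one inversion, so repeating it leads to $\id$.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}[Exact optimality; Theorem~5.8 of \cite{Aldridge}]
\label{thm:exact}
Let all $a_i\ne0$.
\begin{enumerate}
\item[(a)] If a positive assignment exists, then $n_+=C_+$ and Algorithm~2 returns $\id$. This assignment is positive and maximizes $\PNSW$ over all assignments, and every positive assignment has the same value.
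\item[(b)] Otherwise $\PNSW$ vanishes on every assignment and, on a generic instance, Algorithm~2 returns \textsc{Fail}.
\end{enumerate}
\end{theorem}

\begin{proof}
Assignments that are not positive have value $0$ by definition.

(a) By Lemma~\ref{lem:exchange} with $t=0$, $\id$ is positive and has the same value as every positive assignment. Since $a_i$ and $c_i$ then agree in sign for each $i$, we have $n_+=C_+$, and Algorithm~2 pairs $i$ with $i$.

(b) If $n_+=C_+$, both lists would consist of $n_+$ positive entries followed by negative ones, and $\id$ would be positive.
\end{proof}

In particular, on a generic instance Algorithm~2 either fails or agrees with Algorithm~1. This is Proposition~5.9 of \cite{Aldridge}.

\subsection{Welfare Guarantees}

\begin{lemma}[Projection error]
\label{lem:error}
For all $i$ and $k$, $\;|g_{ik}-a_ic_k|\le\sigma_2$.
\end{lemma}

\begin{proof}
The vector $r=u_i-a_iv_1$ is orthogonal to $v_1$ and has norm at most $1$, so $z=Fr$ has norm at most $\sigma_2$. Since $z_j=U_{ij}-a_ib_j$, the number $g_{ik}-a_ic_k$ equals $z_{j(k)}$ minus the mean of the entries of $z$. Subtracting the mean from every entry does not increase the Euclidean norm, and the norm bounds each entry.
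\end{proof}

Now fix an assignment $\pi$ and take $t=\sigma_2$ in the definition of $x_i$ and $y_i$. Lemma~\ref{lem:error} gives
\begin{equation}
\label{eq:sandwich}
g_{i,\pi(i)}\le x_i,\qquad g_{ii}\ge y_i-2\sigma_2 .
\end{equation}
Adding these inequalities gives one guarantee, and multiplying them gives the other.

\begin{theorem}[Utilitarian guarantee]
\label{thm:util}
For every allocation $P$,
\[
\sum_iU_{i,j(i)}\ge\sum_i\E[U_i\mid P]-2I\sigma_2 .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:sandwich} and Lemma~\ref{lem:exchange},
\[
\sum_ig_{i,\pi(i)}\le\sum_ix_i\le\sum_iy_i\le\sum_ig_{ii}+2I\sigma_2 .
\]
Total gain and total utility differ by a constant, so the claim holds for assignments. For general $P$, the matrix $(p_{i,j(k)}/M_{j(k)})_{i,k}$ is doubly stochastic. Every doubly stochastic matrix is a convex combination of permutation matrices \cite{Birkhoff}, so the claim follows by averaging.
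\end{proof}

\begin{theorem}[NSW guarantee with one margin]
\label{thm:nsw}
If $\mu^\ast:=\min_ia_ic_i>0$, then for every assignment $\pi$,
\[
\NSW(\id)\ge\Big(1-\frac{2I\sigma_2}{\mu^\ast}\Big)\NSW(\pi).
\]
\end{theorem}

\begin{proof}
Put $\delta=2\sigma_2/\mu^\ast$. We may assume $\delta<1$ and $\NSW(\pi)>0$, since otherwise the right side is at most $0$. By \eqref{eq:sandwich}, $x_i\ge g_{i,\pi(i)}>0$ and, because $y_i\ge\mu^\ast$, also $g_{ii}\ge(1-\delta)y_i>0$. Lemma~\ref{lem:exchange} gives
\[
\NSW(\id)\ge(1-\delta)^I\prod_iy_i\ge(1-\delta)^I\prod_ix_i\ge(1-\delta)^I\,\NSW(\pi),
\]
and $(1-\delta)^I\ge1-I\delta$ by Bernoulli's inequality.
\end{proof}

\begin{remark}[Recovering the original bounds]
\label{rem:recover}
Let $\Delta=\sqrt{X-1}\,\sigma_2$. Then $\sigma_2\le\Delta$, both being $0$ when $X=1$. Theorem~5.7 of \cite{Aldridge} is Theorem~\ref{thm:util} with the larger loss $2I\Delta$.

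Let $\gamma_0$ be the least gain in an NSW-optimal assignment. Theorem~5.11 of \cite{Aldridge} assumes that the denominators $\mu^\ast,\gamma_0>0$ are both at least $4\Delta$, and obtains the factor
\[
1-\frac{4I\Delta}{\gamma_0}-\frac{4I\Delta}{\mu^\ast}\;\le\;1-\frac{2I\sigma_2}{\mu^\ast}.
\]
It therefore follows from Theorem~\ref{thm:nsw}, which makes no assumption on $\gamma_0$.
\end{remark}

\section{Numerical Illustrations}
\label{sec:examples}

The original proofs compare NSW only among deterministic assignments, and they assume genericity. The printed statements write $\max_P$ and do not mention genericity. We have kept both conventions because the statements are false without them. Both examples below have $X=1$, $v_1=1$ and unit capacities, so $\Delta=0$ and true gains equal projected gains.

\subsection{A Lottery That Beats Every Assignment}

Take $f=(7,5,3,1)$ and $u=(1,1,-1,-1)$, so that $c=(3,1,-1,-3)$. The sort has gains $3,1,1,3$, hence NSW $9$ and $\mu^\ast=1$. Now let agents $1,2$ share objects $1,2$ equally, and let agents $3,4$ share objects $3,4$ equally. Every expected gain is $2$, and their product is $16$. Total gain never exceeds $\sum_k|c_k|=8$, so this lottery is optimal by the AM--GM inequality, and its least gain is $2$. If the maximum included lotteries, Theorems~5.8 and~5.11 of \cite{Aldridge} would each imply $9\ge16$.

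\subsection{An Object at the Mean}

Take $f=(3,2,1)$ and $u=(1,-1,-1)$, so that $c=(1,0,-1)$. Whoever receives object $2$ gains nothing, so no assignment is positive. Yet $n_+=C_+=1$, and Algorithm~2 does not return \textsc{Fail}. If the algorithm is amended to fail also when some $c_k=0$, then Theorem~\ref{thm:exact} holds without genericity, since such a slot rules out every positive assignment.

\section{Conclusion}

Exact projected optimality, the utilitarian bound and the true-NSW bound all follow from what one swap does to a sum and a product. Because the shifted projected gains dominate the true gains of every assignment, the proof needs no information about the true optimum. The NSW guarantee can thus be certified from the sorted scores and $\sigma_2$ alone.

\subsection{Limitations and Future Work}

The original proof of the main theorem is itself short, and the larger saving comes from replacing the whole chain of arguments in Table~\ref{tab:comparison} by one lemma. Theorem~\ref{thm:nsw} is informative only when $\mu^\ast>2I\sigma_2$, and we do not address incentives. The exchange relies on scalar scores, so projections onto several singular vectors would need a different argument.

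\begin{thebibliography}{99}

\bibitem{Abebe} R.~Abebe, R.~Cole, V.~Gkatzelis and J.~D. Hartline. A truthful cardinal mechanism for one-sided matching. In \emph{Proc.\ SODA}, 2020. arXiv:1903.07797.

\bibitem{Aldridge} I.~Aldridge. Multi-dimensional matching. arXiv:2609.29958, 2026.

\bibitem{AldridgeMay} I.~Aldridge. Multi-dimensional matching in market design. arXiv:2605.22865, 2026.

\bibitem{Birkhoff} G.~Birkhoff. Tres observaciones sobre el \'algebra lineal. \emph{Univ.\ Nac.\ Tucum\'an Rev.\ Ser.~A} 5 (1946), 147--151.

\bibitem{Chong} K.-M. Chong. Spectral inequalities involving the sums and products of functions. \emph{Internat.\ J.\ Math.\ Math.\ Sci.} 5 (1982), 141--157.

\bibitem{HLP} G.~H. Hardy, J.~E. Littlewood and G.~P\'olya. \emph{Inequalities}, 2nd edition. Cambridge University Press, 1952.

\bibitem{London} D.~London. Rearrangement inequalities involving convex functions. \emph{Pacific J.\ Math.} 34 (1970), 749--753.

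\bibitem{Minc} H.~Minc. Rearrangements. \emph{Trans.\ Amer.\ Math.\ Soc.} 159 (1971), 497--504.

\bibitem{Nash} J.~F. Nash. The bargaining problem. \emph{Econometrica} 18 (1950), 155--162.

\bibitem{Vince} A.~Vince. A rearrangement inequality and the permutahedron. \emph{Amer.\ Math.\ Monthly} 97 (1990), 319--323.

\bibitem{Wu} C.~W. Wu. On rearrangement inequalities for multiple sequences. arXiv:2002.10514, 2020.

\end{thebibliography}

\end{document}
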